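# Minimax deconvolution for invertible random fields with finitely valued innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the marginal law of a stationary random field on $\mathbb Z^d$ from observations on a cube of $N$ sites, corrupted by i.i.d. Gaussian noise of known variance. The field is an unknown, uniformly invertible functional of i.i.d. innovations that take finitely many values, with probabilities bounded below. We show that the minimax rate is governed by Wu's physical dependence coefficients, in the supremum norm, at distance $(\log N)^{1/d}$.

When these coefficients decay exponentially and $d\ge2$, the minimax risk lies between $\exp(-C(\log N)^{1/d})$ and $\exp(-c(\log N)^{1/d})$. It is thus smaller than every logarithmic rate and larger than every polynomial rate. When they decay like $|j|^{-\gamma}$ with $\gamma>d$, the minimax rate for an $s$-Hölder density is $(\log N)^{-s\gamma/d}$ up to a power of $\log\log N$, against $(\log N)^{-s/2}$ in the classical independent model. No linear, causal or Markov structure is assumed.

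*Short title:* Minimax deconvolution for random fields.

## 1. Introduction and main results

Suppose that $Y_i=X_i+\theta_i$ is recorded at the $N$ sites of a set $\Lambda\subset\mathbb Z^d$. Here $X$ is a stationary real random field, and the errors $\theta_i$ are i.i.d. and independent of $X$. The target is the law $\mu_X$ of $X_0$, or its density $f_X$.

For independent signals and Gaussian errors, the deconvolution kernel estimator of Stefanski and Carroll [15] attains the optimal rate $(\log N)^{-s/2}$ for $s$-smooth densities (Carroll and Hall [2], Fan [6]). For bounded independent signals, the optimal rate in the Wasserstein distance $W_1$ is $\log\log N/\log N$ (Wu and Yang [17]).

Work on dependent signals has mainly shown that the independent theory survives. See Masry [12] and Comte, Dedecker and Taupin [3] for time series, Kulik [8] for the effect of long memory, and Li [10] for random fields. El Ghini and El Machkouri [4] proved a central limit theorem with the same variance as under independence, for ordinary smooth errors. Their results cover possibly nonmixing fields of the form

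$$X_i=F(\varepsilon_{i-j};\,j\in\mathbb Z^d),\qquad(\varepsilon_j)\ \text{i.i.d.},\tag{1}$$

under a condition on the physical dependence coefficients of Wu [16] (see also [5]).

The estimators in these papers ignore the positions of the observations. We ask what the best estimator can achieve in model (1). We answer this when the innovations are finitely valued, as they are in the standard examples of nonmixing processes (Andrews [1]).

Write $|i|=\max_l|i_l|$ and $B_k=\{i:|i|\le k\}$. Fix an integer $L\ge2$ and a weight $w$ of one of two types:

- **(E)** $w(t)=\rho^t$, with $0<\rho<1$ and $d\ge2$;
- **(P)** $w(t)=(1+t)^{-\gamma}$, with $\gamma>d\ge1$.

Our hypotheses are as follows.

**(A1)** The innovations take their values in a finite set $\mathcal A$, each value having probability at least $1/L$.

**(A2)** $|F|\le L$, and $|F(\varepsilon)-F(\varepsilon')|\le L\sum_{j:\,\varepsilon_j\ne\varepsilon'_j}w(|j|)$ for all $\varepsilon,\varepsilon'\in\mathcal A^{\mathbb Z^d}$.

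**(A3)** If two configurations satisfy $\varepsilon_0\ne\varepsilon_0'$, the fields they produce through (1) differ by at least $1/L$ at some site of $B_L$.

**(A4)** The law of $\theta_0$ is known, and $\mathbb Ee^{\lambda|\theta_0|}<\infty$ for some $\lambda>0$.

**(A5)** The set $\Lambda'=\{i:\ i+B_{\lceil\log N\rceil}\subset\Lambda\}$ has at least $\sqrt N$ elements.

Condition (A2) bounds the physical dependence coefficients in the supremum norm. By compactness, (A3) holds for some $L$ exactly when the map $\varepsilon\mapsto X$ is injective. Large cubes satisfy (A5).

Let $\mathcal C$ be the class of fields (1) satisfying (A1)–(A3). The function $F$, the alphabet and the innovation law are all unknown. Fix $s>0$ and $x^*\in\mathbb R$. Let $\mathcal C_s\subset\mathcal C$ consist of the fields whose marginal law has, on $[x^*-1/L,x^*+1/L]$, a density with Hölder norm of order $s$ at most $L$.

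Each of the following fields belongs to $\mathcal C$ when $L$ is large.

*Subordinated linear fields.* Let $X_i=G(\sum_ja_j\varepsilon_{i-j})$, with finitely valued real innovations, $a_j=O(w(|j|))$, and $G$ Lipschitz and injective. Suppose that the Fourier series of $a$ has no zero. Then Wiener's lemma gives injectivity. Using digit expansions and a quantile function $G$, one obtains as a marginal every density that is bounded above and below on a compact interval and vanishes elsewhere. So $\mathcal C$ forces no smoothness on $f_X$.

*Volterra fields.* Let $X_i=\varepsilon_i+\sum_{j,l}a_{j,l}\varepsilon_{i-j}\varepsilon_{i-l}$ with $\varepsilon_i=\pm1$. Assume that $\sum|a_{j,l}|<1$ and $\sum_l(|a_{j,l}|+|a_{l,j}|)=O(w(|j|))$. Then $\varepsilon_i$ is the sign of $X_i$.

*Nonlinear autoregressions.* Let $X_i=g_{\varepsilon_i}((X_{i-v})_{v\in V})$ for a finite set of lags $V$, causal or not. Assume that the maps $g_\alpha:[0,1]^V\to[0,1]$ are strict contractions for the supremum norm, and that $g_\alpha(x)\ne g_{\alpha'}(x)$ for all $x$ and $\alpha\ne\alpha'$. Then $X$ determines $\varepsilon$, and (A2) holds with an exponential weight.

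We now define the estimator. Put $k=\lfloor(\kappa\log N)^{1/d}\rfloor$, $n=|B_k|$ and

$$\mathcal I_k=\Big\{\nu\in\mathbb N^{B_{k+L}}:\ \nu!:=\prod_j\nu_j!\le e^{\kappa_1n}\Big\},$$

where $\kappa,\kappa_1>0$ are constants. Define polynomials $H_p$ by $e^{zy}/\mathbb Ee^{z\theta_0}=\sum_pH_p(y)z^p/p!$, so that $\mathbb EH_p(x+\theta_0)=x^p$. The mixed moment $M_\nu(X)=\mathbb E\prod_jX_j^{\nu_j}$ has the unbiased estimator

$$\hat M_\nu=\frac1{|\Lambda'|}\sum_{i\in\Lambda'}\ \prod_{j\in B_{k+L}}H_{\nu_j}(Y_{i+j}).$$

Set $d_k(X,X')=\max_{\nu\in\mathcal I_k}|M_\nu(X)-M_\nu(X')|$. The moment vectors form a bounded finite-dimensional set, so $\mathcal C$ has a finite $1/N$-net for $d_k$. Let $\hat X$ minimize $\max_{\nu\in\mathcal I_k}|M_\nu(\cdot)-\hat M_\nu|$ over this net. Let $\hat\mu$ be its marginal law and $\hat\phi$ the characteristic function of $\hat\mu$. Finally, put

$$\hat f(x)=\frac1{2\pi}\int e^{-\mathrm itx}\,\hat\phi(t)\,\phi_K(t/T)\,dt,$$

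where $\phi_K$ is smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$.

Below, $c$ and $C$ are positive constants that do not depend on $\Lambda$ or on the field, and $N$ is sufficiently large.

**Theorem 1.** *Assume (A4) and (A5). One can choose $\kappa$, $\kappa_1$ and $T$, independently of $s$, with*

$$T\ge\exp\big(c(\log N)^{1/d}\big)\ \text{ in case (E)},\qquad T\ge c\,\frac{(\log N)^{\gamma/d}}{(\log\log N)^2}\ \text{ in case (P)},$$

*so that*

$$\sup_{X\in\mathcal C}\mathbb E\,W_1(\hat\mu,\mu_X)\le CT^{-1},\qquad\sup_{X\in\mathcal C_s}\mathbb E|\hat f(x^*)-f_X(x^*)|\le CT^{-s}.$$

Let $\mathcal R$ and $\mathcal R_s$ be the infima of these two maximal risks over all estimators based on $(Y_i)_{i\in\Lambda}$.

**Theorem 2.** *Let $\theta_0\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $L\ge L_0(d,w,s,x^*)$. For every set $\Lambda$ of $N$ sites,*

$$\mathcal R\ge c\,w\big(C(\log N)^{1/d}\big),\qquad\mathcal R_s\ge c\,w\big(C(\log N)^{1/d}\big)^s.$$

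The two theorems combine into our main result.

**Corollary 1.** *Assume (A5), Gaussian errors of known variance $\sigma^2>0$, and $L\ge L_0$. In case (E),*

$$\log(1/\mathcal R)\asymp\log(1/\mathcal R_s)\asymp(\log N)^{1/d}.$$

*In case (P),*

$$c\le(\log N)^{\gamma/d}\,\mathcal R\le C(\log\log N)^2,\qquad c\le(\log N)^{s\gamma/d}\,\mathcal R_s\le C(\log\log N)^{2s}.$$

In case (E), the lower bound can persist when the dependence structure is fully known and only a smooth link function is not.

**Theorem 3.** *Let $d\ge2$, $q=2d+1$, and let $(\zeta_j)$ be i.i.d. uniform on $\{0,\dots,q-1\}$. Consider the separable first-order autoregression*

$$Z_i=\sum_{j\in\mathbb N^d}q^{-(j_1+\dots+j_d)}\zeta_{i-j}.$$

*Fix an integer $p\ge1$. Let $X_i=G(Z_i)$, where $G$ ranges over the smooth functions with $\|(G-\mathrm{id})^{(l)}\|_\infty\le1/2$ for $0\le l\le p$. Under $\mathcal N(0,\sigma^2)$ errors with $\sigma>0$, the minimax risks over this family, for $\mu_X$ in $W_1$ and for $f_X(\mathbb EZ_0)$, are at least $\exp(-C(\log N)^{1/d})$.*

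Invertibility cannot be dropped from Theorem 1.

**Proposition 1.** *In case (E), with $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$ and $L\ge4$, the minimax $W_1$ risk over the fields satisfying only (A1) and (A2) is at least $(\log N)^{-C}$.*

**Remark 1.** The gain does not come from removing the noise. Changing one innovation changes $X$ by a square-summable amount, so under Gaussian errors no innovation can be recovered with certainty (compare Lalley and Nobel [9]). The situation also differs from high-frequency sampling, where local averaging reduces the noise (Maillet and Szymanski [11]). Discreteness of the input was used by Gassiat and Gautherat [7] to identify noisy linear filters.

**Remark 2.** Projecting unbiased moment estimates onto a model follows Wu and Yang [17]. Lemma 2 below is inspired by Sherstov's robust polynomials [14]. His construction controls the total degree, which here would cost a variance factor $e^{Cn\log n}$. We use a multilevel truncation that controls $\nu!$ and costs only $e^{Cn}$. The reduction to erasures in Lemma 4 is in the spirit of information percolation [13]. Proposition 1 uses the classical pigeonhole argument for the Prouhet–Tarry–Escott problem.

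**Remark 3.** The estimator depends on $w$ and $L$, and we make no claim about its computational cost. We do not determine the constant in the exponent in case (E), or the exact power of $\log\log N$ in case (P).

## 2. Proofs

For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative. The *patterns* of a field are the vectors $(X_i)_{i\in B_L}$ produced by all configurations of its innovations. Distances between patterns are taken in the supremum norm. All the lemmas are proved in the appendix.

### 2.1. Proof of Theorem 1

The first lemma says that a decoder for one field can also be applied to any field with nearly the same low-order moments. Put $\eta=e^{-6}/(5L)$.

**Lemma 1.** *There are $D\in\mathbb N$ and $\epsilon_0>0$, depending only on $d,w,L$, with the following property. Let $X,X'\in\mathcal C$ satisfy $|M_\nu(X)-M_\nu(X')|\le\epsilon_0$ for all $\nu\in\{0,\dots,D\}^{B_L}$. Let $\mathcal A$ and $\varepsilon$ be the alphabet and innovations of $X$. Then there exist:*

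- *a compact set $S$ containing all patterns of $X$ and of $X'$;*
- *a continuous map $\Phi:S\to\mathcal A$ with $\Phi(X_{j+B_L})=\varepsilon_j$ for all $j$;*
- *polynomials $\chi_\alpha$, $\alpha\in\mathcal A$, of degree at most $D$ in each variable, with $\|\chi_\alpha\|\le D$ and $|\chi_\alpha-\mathbf 1_{\{\Phi=\alpha\}}|\le\eta$ on $S$.*

The next lemma is the main tool. Recall that $n=|B_k|$.

**Lemma 2.** *In the setting of Lemma 1, let $k$ be large and let $u:\mathcal A^{B_k}\to\mathbb C$ satisfy $|u|\le1$. There is a polynomial $P$ in $(x_i)_{i\in B_{k+L}}$ such that:*

*(a) $\|P\|\le e^{Cn}$, and every monomial $x^\nu$ of $P$ has $\nu!\le e^{Cn}$;*

*(b) if $x_{j+B_L}\in S$ for all $j\in B_k$, and $A_j=\Phi(x_{j+B_L})$, then*

$$|P(x)-u(A)|\le\epsilon_n:=\exp(-cn/\log^3n).$$

*The constants depend only on $d,w,L$.*

Let $\phi_X$ be the characteristic function of $X_0$, and put $\Theta_k^2=\sum_{|j|>k}w(|j|)^2$.

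**Proposition 2.** *There are constants $\kappa_1,\kappa_2$ such that the following holds for large $k$. If $X,X'\in\mathcal C$ and $d_k(X,X')\le e^{-\kappa_2n}$, then for all $T\ge1$ and all even $m$ with $2\le m\le n/\log n$,*

$$\sup_{|t|\le T}|\phi_X(t)-\phi_{X'}(t)|\le(CT)^m\epsilon_n+\Big(\frac{CT\Theta_k}{\sqrt m}\Big)^m.\tag{2}$$

*Proof.* Lemma 1 applies for large $k$. For $j\in B_k$, put $A_j=\varepsilon_j$ and $A'_j=\Phi(X'_{j+B_L})$.

Take $u$ and $P$ as in Lemma 2, and let $0\le p\le m$. We have $(\nu_0+p)!\le2^{\nu_0+p}\nu_0!\,p!$, $2^{\nu_0}\le2\nu_0!$ and $p!\le e^n$. So all exponents of $x_0^pP(x)$ lie in $\mathcal I_k$ when $\kappa_1$ is large. When $\kappa_2$ is large, it follows that

$$\big|\mathbb E[X_0^pu(A)]-\mathbb E[(X_0')^pu(A')]\big|\le2L^p\epsilon_n+e^{Cn}d_k(X,X')\le3L^p\epsilon_n.$$

Define $F_k(A)=\mathbb E(X_0\mid A)$, $U=X_0-F_k(A)$ and $U'=X'_0-F_k(A')$. Since $|F_k|\le L$, the binomial formula gives

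$$\big|\mathbb E[U^pu(A)]-\mathbb E[(U')^pu(A')]\big|\le3(2L)^p\epsilon_n\qquad(p\le m,\ |u|\le1).\tag{3}$$

Write $e^{\mathrm itX_0}=e^{\mathrm itF_k(A)}e^{\mathrm itU}$ and expand the last factor to order $m-1$. Since $m$ is even, the remainder is at most $T^mU^m/m!$ in modulus. Do the same for $X'$. Apply (3) with $u=e^{\mathrm itF_k}$ to the main terms, and with $u=1$ to $\mathbb E(U')^m$. For $|t|\le T$, this yields

$$|\phi_X(t)-\phi_{X'}(t)|\le3\epsilon_n\sum_{p=0}^m\frac{(2LT)^p}{p!}+\frac{2T^m}{m!}\,\mathbb EU^m.$$

Revealing the innovations outside $B_k$ one at a time writes $U$ as a sum of martingale differences bounded by $Lw(|j|)$, $|j|>k$. Azuma's inequality gives $\mathbb EU^m\le(C\sqrt m\,\Theta_k)^m$. Together with $m!\ge(m/e)^m$, this proves (2). ∎

**Lemma 3.** *Under (A4) and (A5), if $k+L\le\log N$, then*

$$\sup_{X\in\mathcal C}\mathbb E\max_{\nu\in\mathcal I_k}|\hat M_\nu-M_\nu(X)|\le e^{Cn}N^{-1/4},$$

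*where $C$ does not depend on $k$.*

We now prove the theorem. By the definition of $\hat X$,

$$d_k(X,\hat X)\le2\max_{\nu\in\mathcal I_k}|\hat M_\nu-M_\nu(X)|+1/N.$$

Also $n\le3^d\kappa\log N$. For small $\kappa$, Lemma 3 and Markov's inequality therefore give

$$\mathbb P\big(d_k(X,\hat X)>e^{-\kappa_2n}\big)\le3N^{-1/8}.\tag{4}$$

We claim that $T$ can be chosen so that, for every fixed $p$,

$$\sup_{X\in\mathcal C}\mathbb E\sup_{|t|\le T}|\hat\phi(t)-\phi_X(t)|=O(T^{-p}).\tag{5}$$

In case (E), $\Theta_k\le C\rho^{k/2}$. Take $T=\rho^{-k/4}$ and a fixed even $m\ge p$. The second term of (2) is $O(T^{-m})$. So is the first, because $d\ge2$ implies $n/(k\log^3n)\to\infty$.

In case (P), $\Theta_k\le Cn^{1/2-\gamma/d}$. Take

$$m=2\lfloor c_1n/\log^4n\rfloor,\qquad T=c_2n^{\gamma/d}/\log^2n.$$

Choose $c_1$ so small that $(CT)^m\le\epsilon_n^{-1/2}$ whenever $c_2\le1$. Then choose $c_2$ so small that $CT\Theta_k/\sqrt m\le1/2$. The right side of (2) is at most $\epsilon_n^{1/2}+2^{-m}$, which decays faster than every power of $T$.

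In both cases $T$ has the stated size and $T=N^{o(1)}$. Hence (2) and (4) imply (5).

Let $K$ be the kernel with Fourier transform $\phi_K$, and put $K_T(x)=TK(Tx)$. Then $\hat f=K_T*\hat\mu$, and (5) gives

$$\mathbb E\|K_T*(\hat\mu-\mu_X)\|_\infty=O(T^{1-p}).\tag{6}$$

The kernel $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. Taylor's formula near $x^*$, and the decay of $K$ away from $x^*$, give $|K_T*\mu_X(x^*)-f_X(x^*)|\le CT^{-s}$ on $\mathcal C_s$. With (6), this proves the density bound.

Both $\hat\mu$ and $\mu_X$ are supported in $[-L,L]$. In the dual formula for $W_1$ it thus suffices to use $1$-Lipschitz functions $g$ supported in $[-2L,2L]$. These satisfy $\|g\|_1\le C$ and $\|g-K_T*g\|_\infty\le C/T$. Hence

$$W_1(\hat\mu,\mu_X)\le C/T+C\|K_T*(\hat\mu-\mu_X)\|_\infty,$$

and (6) finishes the argument. ∎

### 2.2. Proof of Theorem 2

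We use the two-point bound. If two targets are at distance $r$ and the corresponding laws of the data are within $1/2$ in total variation, then the minimax risk is at least $r/4$.

Our two fields will be $Z\pm\delta\sin(\omega Z)$. The next lemma gives a condition under which the sign cannot be detected. Let $\langle u\rangle$ denote the distance from $u$ to $\mathbb Z$.

**Lemma 4.** *Let $(\zeta_j)$ be i.i.d. uniform on $\{0,\dots,q-1\}$ with $q\ge2$, and let the errors be $\mathcal N(0,\sigma^2)$. Let $a,h$ be real arrays such that $\sum|a_j|\le2$ and $h$ is supported in $[0,R]^d$, where $R\ge1$. For real numbers $t_i$, put $\varphi_i=t_i+\pi(h*\zeta)_i$. Let $P_\pm$ be the law of*

$$\big((a*\zeta)_i\pm\delta\sin\varphi_i+\theta_i\big)_{i\in\Lambda}.$$

*Suppose that, for some $\Delta\ge0$, every $m\in\mathbb Z^\Lambda$ with odd sum satisfies*

$$\sum_{j\in\mathbb Z^d}\Big\langle\frac12\sum_im_ih_{i-j}\Big\rangle^2\ge\Delta-\|m\|_1.\tag{7}$$

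*There is $c=c(d,q,\sigma)>0$ such that $0<\delta\le cR^{-d}$ implies $\mathrm{TV}(P_+,P_-)\le Ne^{-c\Delta}$.*

A translation, which only affects $L_0$, reduces the theorem to the case $x^*=1$. For the bound on $\mathcal R$, take $s=0$ in what follows.

Let $k=\lceil(C_1\log N)^{1/d}\rceil$, with $C_1$ large. Choose an integer $Q\ge2$ with $Q^{-t}\le Cw(t)$ for all $t\ge0$, and put $p=\lceil s\rceil+3$. The innovations are $\varepsilon_j=(\zeta_j,\xi_j)$. Here $\zeta_j$ is a fair bit, and $\xi_j$ is an independent sum of $p$ independent uniform variables on $\{0,\dots,Q-1\}$. With $e_1=(1,0,\dots,0)$, define

$$\omega=8\pi\lceil1/w(k)\rceil,\qquad\delta=\tfrac12\omega^{-s-1},\qquad G_\pm(z)=z\pm\delta\sin(\omega z),$$

$$V_i=\sum_{t\ge0}Q^{-t}\xi_{i-te_1},\qquad Z_i=V_i+\frac{\zeta_i}4+\frac\pi\omega\sum_{j\in\{0,\dots,k-1\}^d}\zeta_{i-j},\qquad X_i^\pm=G_\pm(Z_i).$$

Note that $k^d/\omega\le k^dw(k)\to0$ and $1/2\le G_\pm'\le3/2$.

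*The fields belong to the class.* Conditions (A1) and (A2) hold with a fixed $L$, because $\pi/\omega\le w(|j|)$ for $|j|\le k$. Uniformly over configurations,

$$X^\pm_0-Q^{-1}X^\pm_{-e_1}=\xi_0+\tfrac14\big(\zeta_0-Q^{-1}\zeta_{-e_1}\big)+o(1).$$

For two configurations with different values of $\varepsilon_0$, the main terms differ by at least $1/8$. This gives (A3).

The variable $V_0$ is a sum of $p$ independent uniform variables on $[0,Q]$. It is independent of $Z_0-V_0$, which lies in $[0,1/2]$. So $f_Z$ has $\lceil s\rceil+1$ uniformly bounded derivatives, and $f_Z(1)\ge c$. For $s>0$, the functions $G'_\pm$ are uniformly bounded in the Hölder norm of order $s$. The same then holds for the marginal densities $f_\pm=(f_Z/G_\pm')\circ G_\pm^{-1}$.

*The targets are separated.* Since $\omega\in2\pi\mathbb Z$,

$$|f_+(1)-f_-(1)|=f_Z(1)\,\frac{2\delta\omega}{1-\delta^2\omega^2}\ge c\,\omega^{-s}.$$

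The maps $G_\pm$ are increasing, and $\mathbb Ee^{2\mathrm i\omega V_0}=0$. Therefore

$$W_1(\mu_{X^+},\mu_{X^-})=2\delta\,\mathbb E|\sin\omega Z_0|\ge2\delta\,\mathbb E\sin^2\omega Z_0=\delta.\tag{8}$$

*The laws of the data are close.* Condition on $\xi$ and subtract $V_i$ from each observation. Since $\omega/4\in2\pi\mathbb Z$, we are in the setting of Lemma 4 with $q=2$, $t_i=\omega V_i$, $h=\mathbf 1_{\{0,\dots,k-1\}^d}$ and $R=k$.

Let $m$ have odd sum. A cube of side $k$ meets each coset of $k\mathbb Z^d$ exactly once. So, as $j$ runs over a coset, the integers $\sum_im_ih_{i-j}$ add up to $\sum_im_i$, and at least one of them is odd. There are $k^d$ cosets, so (7) holds with $\Delta=k^d/4$.

Since $\delta k^d\to0$, the total variation distance is at most $Ne^{-ck^d/4}$, which is at most $1/N$ for large $C_1$. The two-point bound and $\omega\asymp1/w(k)$ give both assertions. ∎

### 2.3. Proof of Theorem 3

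Put $a_j=q^{-(j_1+\dots+j_d)}\mathbf 1_{\{j\in\mathbb N^d\}}$, so that $\sum a_j=(1+\frac1{2d})^d<2$. The filter is now fixed, and (7) comes from an arithmetic choice of the frequency.

**Lemma 5.** *Let $k\ge1$, and let $m$ be a finitely supported integer array with odd sum. Then $u_j=\frac12(q^k-1)^d\sum_im_ia_{i-j}$ satisfies $\sum_j\langle u_j\rangle^2\ge k^d/(16q^d)$.*

Take

$$k=\lceil(C_1\log N)^{1/d}\rceil,\qquad\omega=\pi(q^k-1)^d,\qquad\delta=\tfrac12\omega^{-p}.$$

Both links $G_\pm(z)=z\pm\delta\sin\omega z$ belong to the family.

Let $R=k^{d+1}$, and let $h$ be the restriction of $(q^k-1)^da$ to $[0,R]^d$. The discarded part has $\ell^1$ norm at most $2d\,q^{kd-R}\le1/N$. Since $\langle\cdot\rangle^2$ is $1$-Lipschitz, Lemma 5 implies (7) with $\Delta=k^d/(16q^d)$. Moreover $\delta R^d\to0$.

Replacing $\omega Z_i$ by $\pi(h*\zeta)_i$ inside the sine moves each conditional mean by $O(1/N)$. This changes each law of the data by $O(N^{-1/2})$ in total variation. By Lemma 4, for large $C_1$ the two laws of the data are at distance $o(1)$.

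Grouping the terms of $Z_0$ along lines parallel to $e_1$ writes it as an infinite sum of independent uniform variables, one of them on $[0,q]$. Hence $\mathbb Ee^{2\mathrm i\omega Z_0}=0$, and (8) holds again.

The same representation shows that $f_Z$ is smooth, symmetric and unimodal. It is therefore positive at

$$x=\mathbb EZ_0=\frac{q-1}2\Big(\frac q{q-1}\Big)^d.$$

Since $q-1$ is even and divides $q^k-1$, we have $\omega x\in\pi\mathbb Z$. Thus $|f_+(x)-f_-(x)|\ge2\delta\omega f_Z(x)$. Both separations are at least $e^{-Ck}$, and the two-point bound applies. ∎

### 2.4. Proof of Proposition 1

Let $p=\lceil\log N\rceil$ and $l=\lceil3\log_2p\rceil$. The set $\{1,\dots,2^{l+1}\}$ has at least $2^{2^l}$ subsets of size $2^l$. The vector of their first $p$ power sums takes at most $2^{(l+1)p(p+1)}<2^{2^l}$ values. So two distinct subsets $E_\pm$ have the same first $p$ power sums. Choose bijections $g_\pm:\{0,1\}^l\to E_\pm$.

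Let $\varepsilon_j=(\zeta_j,\xi_j)$ consist of two independent fair bits. Call the site $i$ *marked* if $(\xi_i,\dots,\xi_{i-(l-1)e_1})=(1,0,\dots,0)$. Put

$$X_i^\pm=\rho^l\,2^{-l-1}\,g_\pm(\zeta_i,\dots,\zeta_{i-(l-1)e_1})\,\mathbf 1_{\{i\text{ is marked}\}}.$$

These fields satisfy (A1) and (A2).

Distinct marked sites use disjoint sets of bits $\zeta_j$. Given $\xi$, the values at marked sites are therefore i.i.d., and their two possible laws lie on $[0,1]$ and share $p$ moments. The $\mathcal N(0,\sigma^2)$ density $g$ satisfies $\|g^{(j)}\|_1\le\sigma^{-j}\sqrt{j!}$. By Taylor expansion, the laws of the data are within

$$N\sum_{j>p}\sigma^{-j}/\sqrt{j!}=o(1)$$

in total variation.

The two marginals are distinct laws on $\rho^l2^{-l-1}\mathbb Z$ whose weights are multiples of $4^{-l}$. Their $W_1$ distance is thus at least $\rho^l2^{-3l-1}\ge(\log N)^{-C}$, and the two-point bound applies. ∎

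## 3. Appendix

*Proof of Lemma 1.* We use the following consequence of Bernstein approximation. On $[-L,L]^{B_L}$, functions with given bounds on their supremum norm and Lipschitz constant can be approximated, to a given accuracy, by polynomials of uniformly bounded degree and norm.

Let $S_\alpha$ be the compact set of patterns of $X$ with $\varepsilon_0=\alpha$. By (A3), these sets are $1/L$-separated. Let $S^0$ be their union, and let $S$ be the closed $1/(4L)$-neighbourhood of $S^0$ in $[-L,L]^{B_L}$. Define $\Phi$ on $S$ as the label of the nearest $S_\alpha$. On $S$,

$$\mathbf 1_{\{\Phi=\alpha\}}=\min\big\{1,\ (2-4L\operatorname{dist}(\cdot,S_\alpha))_+\big\}.$$

Approximating the right side gives $\chi_\alpha$.

Suppose that some pattern of $X'$ lies outside $S$. Choose $R$ with $L\sum_{|j|>R-L}w(|j|)\le1/(8L)$. With probability at least $L^{-|B_R|}$, the innovations of $X'$ agree on $B_R$ with a configuration producing that pattern. By (A2),

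$$\mathbb E\operatorname{dist}(X'_{B_L},S^0)\ge b:=L^{-|B_R|}/(8L),\qquad\text{whereas}\qquad\mathbb E\operatorname{dist}(X_{B_L},S^0)=0.$$

Approximate $\operatorname{dist}(\cdot,S^0)$ within $b/4$ by a polynomial of degree and norm at most $D$, increasing $D$ if needed. We obtain $b/2\le D\epsilon_0$, which is false for $\epsilon_0=b/(4D)$. ∎

*Proof of Lemma 2.* Consider the polynomials

$$\psi_r(t)=\sum_{i=r}^{2r-1}\binom{2r-1}it^i(1-t)^{2r-1-i}.$$

They satisfy $\psi_r(1-t)=1-\psi_r(t)$. For $|t|\le1/4$, they also satisfy $|\psi_r(t)|\le4^{r-1}|t|^r(5/4)^{r-1}=\frac15(5|t|)^r$.

For $j\in B_k$, define vectors indexed by $\mathcal A$:

$$y_j^l=\big(\psi_{2^l}(\chi_\alpha(x_{j+B_L}))\big)_{\alpha}\quad(l\ge0),\qquad v_j^0=y_j^0,\qquad v_j^l=y_j^l-y_j^{l-1}\quad(l\ge1).$$

Put $\beta_l=e^{-3\cdot2^l}$, and let $x$ be as in (b). Since $|\mathcal A|\le L$ and $5L\eta=e^{-6}$, the vector $y_j^l$ is within $\beta_{l+1}/2$, in $\ell^1$, of the indicator vector of $A_j$. Hence $\sum_lv_j^l$ converges absolutely to that indicator vector. Moreover, for $l\ge1$,

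$$\|y_j^{l-1}\|_1\le1+\beta_l,\qquad\|v_j^l\|_1\le\beta_l,\qquad\sum_{l'>l}\|v_j^{l'}\|_1\le\beta_l.\tag{9}$$

Extend $u$ to the multilinear form

$$\tilde u\big((y_j)_j\big)=\sum_{\alpha\in\mathcal A^{B_k}}u(\alpha)\prod_jy_j(\alpha_j),$$

which is bounded in modulus by $\prod_j\|y_j\|_1$. Then

$$u(A)=\sum_{(l_j)\in\mathbb N^{B_k}}\tilde u\big((v_j^{l_j})_j\big).\tag{10}$$

Say that a level $l\ge1$ is *overfull* for $(l_j)$ if

$$\#\{j:l_j=l\}>n_l:=n\,2^{-l}l^{-3}.$$

Let $P$ be the sum of the terms of (10) with no overfull level.

We first prove (a). Every retained index satisfies

$$\sum_j(1+l_j)2^{l_j}\le n+n\sum_{l\ge1}(1+l)l^{-3}\le4n.\tag{11}$$

So there are at most $\binom{5n}n$ retained indices. Each coordinate of $v_j^l$ has norm at most $C^{2^l}$, and degree at most $2D\,2^l$ in each variable of $j+B_L$. By (11), each retained term has norm at most $L^nC^{4n}$. Hence $\|P\|\le e^{Cn}$.

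A monomial $x^\nu$ of such a term is a product of monomials $x^{\nu(j)}$, $j\in B_k$, with $\log\nu(j)!\le C(1+l_j)2^{l_j}$. Each variable occurs in at most $|B_L|$ of these factors. The multinomial inequality and (11) give

$$\nu!\le|B_L|^{\sum_i\nu_i}\prod_j\nu(j)!\le e^{Cn}.$$

To prove (b), group the discarded indices by their *highest* overfull level $l$. Membership in this group depends only on the entries $l_j\ge l$ and their positions. The other entries range freely over $\{0,\dots,l-1\}$. Summing over them before taking moduli replaces the corresponding arguments of $\tilde u$ by $y_j^{l-1}$.

At least $\max(n_l,1)$ entries equal $l$. Put $\lambda=e^{2^l}$, and multiply the bound on each remaining term by $\lambda^{\#\{j:\,l_j=l\}-\max(n_l,1)}\ge1$. By (9), the group contributes at most

$$\lambda^{-\max(n_l,1)}\big(1+(\lambda+2)\beta_l\big)^n\le\exp\Big(-\frac12\max\big(n/l^3,\,2^l\big)\Big).$$

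Here we used $(\lambda+2)\beta_l\le2e^{-2^{l+1}}\le1/(2l^3)$. Summing separately over $2^l\le n$ and $2^l>n$ bounds the total error by

$$(\log_2n)\exp\big(-n/(2\log_2^3n)\big)+Ce^{-n/2}.$$

This proves (b). ∎

*Proof of Lemma 3.* Since $p\le1+\log_2p!$, every $\nu\in\mathcal I_k$ has $\sum_j\nu_j\le Cn$. In particular $|\mathcal I_k|\le e^{Cn}$.

By (A4), there is $z_0>0$ such that $\mathbb Ee^{2z_0|\theta_0|}<\infty$ and $|\mathbb Ee^{z\theta_0}|\ge1/2$ for $|z|\le z_0$. Cauchy's estimate gives $|H_p(y)|\le2\,p!\,z_0^{-p}e^{z_0|y|}$.

Conditionally on $X$, each summand of $\hat M_\nu$ therefore has second moment at most $e^{Cn}$. It is also conditionally independent of all but $Cn$ of the other summands. Hence $\operatorname{Var}(\hat M_\nu\mid X)\le e^{Cn}/|\Lambda'|$.

Next, $\mathbb E(\hat M_\nu\mid X)=|\Lambda'|^{-1}\sum_{i\in\Lambda'}\prod_jX_{i+j}^{\nu_j}$. By (A2), changing $\varepsilon_t$ changes this quantity by at most

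$$c_t=\frac{e^{Cn}}{|\Lambda'|}\sum_{i\in\Lambda'}\sum_{j\in B_{k+L}}w(|i+j-t|).$$

Since $\sum_jw(|j|)<\infty$, we have $\sup_tc_t\le e^{Cn}/|\Lambda'|$ and $\sum_tc_t\le e^{Cn}$. By the Efron–Stein inequality, the variance of $\mathbb E(\hat M_\nu\mid X)$ is at most $\sum_tc_t^2\le e^{Cn}/|\Lambda'|$.

Thus $\operatorname{Var}\hat M_\nu\le e^{Cn}N^{-1/2}$. Summing the standard deviations over $\mathcal I_k$ gives the result. ∎

*Proof of Lemma 4.* Write $\theta_i=\theta_i'+\theta_i''$, with independent Gaussian terms of variance $\varsigma^2=\sigma^2/2$. We replace the data by a richer observation, from which they can be simulated without knowing the sign.

*Step 1: the linear part.* The map $\mathsf A:z\mapsto(a*z)_{\Lambda}$ has $\ell^2$ operator norm at most $2$. Given $\zeta$, the vector $\mathsf A\zeta+\theta'$ therefore has the law of $\mathsf A(\zeta+\varsigma\xi/2)+\xi'$. Here $\xi$ is standard Gaussian white noise, and $\xi'$ is an independent centred Gaussian vector with covariance $\varsigma^2(I-\mathsf A\mathsf A^*/4)$.

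The laws $\mathcal N(l,\varsigma^2/4)$, $0\le l<q$, dominate a common measure of mass $\tau\in(0,1)$. Erase each $\zeta_j$ independently with probability $\tau$. Let $\mathcal E$ record the erased sites and the values at the other sites. Sampling from the normalized common part at erased sites, and from the normalized remainder elsewhere, simulates $\zeta+\varsigma\xi/2$ from $\mathcal E$.

Given $\mathcal E$, the erased variables are still i.i.d. uniform. Moreover,

$$|\mathbb Ee^{2\pi\mathrm iu\zeta_0}|\le1-\tfrac2q(1-|\cos\pi u|)\le1-\langle u\rangle^2/q.$$

Let $m$ have odd sum, and put $u_j=\frac12\sum_im_ih_{i-j}$. By (7),

$$\mathbb E\,\Big|\mathbb E\big(e^{\mathrm i\sum_im_i\varphi_i}\mid\mathcal E\big)\Big|=\prod_j\big(1-\tau+\tau|\mathbb Ee^{2\pi\mathrm iu_j\zeta_0}|\big)\le e^{-\tau\Delta/q}\,e^{\|m\|_1}.\tag{12}$$

*Step 2: the oscillating part.* Let $g$ be the $\mathcal N(0,\varsigma^2)$ density, and put

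$$g_0(y)=\min_\varphi g(y-\delta\sin\varphi),\qquad r(y,\varphi)=g(y-\delta\sin\varphi)-g_0(y)=\sum_{l\in\mathbb Z}r_l(y)e^{\mathrm il\varphi}.$$

Then $r\ge0$, and $\beta=\int r(y,\varphi)\,dy\in(0,1)$ does not depend on $\varphi$.

The norm $\sum_le^{|l|}|f_l|$ on Fourier series is submultiplicative, and it equals $e$ for the sine. Expand $g(y-\delta\sin\varphi)$ in powers of $\delta\sin\varphi$, and note that $0\le g-g_0\le\sum_{p\ge1}\delta^p|g^{(p)}|/p!$. Using $\|g^{(p)}\|_1\le\varsigma^{-p}\sqrt{p!}$, we obtain, for $\delta\le1$,

$$\sum_le^{|l|}\|r_l\|_1\le2\sum_{p\ge1}\frac{(e\delta/\varsigma)^p}{\sqrt{p!}}\le C\delta.\tag{13}$$

Declare each site of $\Lambda$ *active* with probability $\beta$, independently of everything else. At an active site $i$, observe a variable with density $r(\cdot,\varphi_i)/\beta$ under the plus sign, and $r(\cdot,\varphi_i+\pi)/\beta$ under the minus sign. Drawing from $g_0/(1-\beta)$ at the other sites simulates $\pm\delta\sin\varphi_i+\theta''_i$.

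It therefore suffices to compare the two joint laws of $\mathcal E$, the active set and the active observations. The joint law of the first two does not depend on the sign.

*Step 3: components.* Join two active sites when their distance is at most $R$. Distinct components involve disjoint sets of variables $\zeta_j$. Their observations are thus independent, given $\mathcal E$ and the active set. The conditional total variation distance is at most the sum of the distances for the components.

For a component $\Gamma$, the difference of the two conditional densities is

$$2\beta^{-|\Gamma|}\sum_{\substack{m\in\mathbb Z^\Gamma\\ \sum m_i\text{ odd}}}\mathbb E\big(e^{\mathrm i\sum_im_i\varphi_i}\mid\mathcal E\big)\prod_{i\in\Gamma}r_{m_i}(y_i).$$

A given connected set $\Gamma$ is a component with probability at most $\beta^{|\Gamma|}$, independently of $\mathcal E$. So (12) and (13) give

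$$\mathrm{TV}(P_+,P_-)\le e^{-\tau\Delta/q}\sum_{\emptyset\ne\Gamma\subset\Lambda\text{ connected}}(C\delta)^{|\Gamma|}.$$

A connected set is specified by a root, a plane spanning tree, and the displacements along the edges of the tree. Hence there are at most $N(4(3R)^d)^p$ connected sets of size $p$. If $4(3R)^dC\delta\le1/2$, the last sum is at most $N$. ∎

*Proof of Lemma 5.* Let $r_j$ be $u_j$ minus a nearest integer. Since $u\in\ell^1$, only finitely many of these integers are nonzero.

Let $\Gamma$ be a coset of $k\mathbb Z^d$. For each $i$, there are $t_1,\dots,t_d\in\{0,\dots,k-1\}$ such that

$$(q^k-1)^d\sum_{j\in\Gamma}a_{i-j}=\prod_{l=1}^dq^{k-t_l},$$

which is an odd integer. Since $m$ has odd sum, $\sum_{j\in\Gamma}r_j\in\frac12+\mathbb Z$. Summing over the $k^d$ cosets gives $\|r\|_1\ge k^d/2$.

It remains to pass from $\ell^1$ to $\ell^2$. The convolution inverse of $a$ is $b_v=(-1/q)^{v_1+\dots+v_d}$, $v\in\{0,1\}^d$, and $\|b\|_1<2$. Since $q$ is odd,

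$$\sum_vb_vu_{j+v}=\tfrac12(q^k-1)^dm_j\in\mathbb Z.$$

Hence $z_j=q^d\sum_vb_vr_{j+v}$ is an integer array, and so $\|z\|_1\le\|z\|_2^2$. Finally, $r_j=q^{-d}\sum_ta_tz_{j+t}$. Young's inequality now gives

$$\frac{k^d}2\le\|r\|_1\le2q^{-d}\|z\|_1\le2q^{-d}\|z\|_2^2\le8q^d\|r\|_2^2.\qquad∎$$
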